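\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A short convergence proof for the parallel hybrid methods\\ of Anh and Hieu}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Anh and Hieu proved that two parallel hybrid methods converge strongly to a common solution of finitely many variational inequalities, equilibrium problems and fixed point problems for quasi $\phi$-asymptotically nonexpansive mappings. We give a short proof based on one inequality with a free point. One choice of the point shows that the methods never cut off a solution. A second choice shows that the gradient and fixed point residuals vanish together. The proof uses no maximal monotonicity, no modulus of convexity of the dual space and no structure theory of the solution sets. It applies in every smooth, 2-uniformly convex Banach space.
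\end{abstract}

\section{Introduction}

Consider a real Banach space $E$ and a nonempty closed convex set $C\subset E$. An operator $A:C\to E^*$, a bifunction $f:C\times C\to\mathbb R$ and a mapping $S:C\to C$ give rise to a variational inequality, an equilibrium problem and a fixed point problem, with solution sets
\begin{align*}
VI(A,C)&=\{u\in C:\ip{v-u}{Au}\ge0\ \ \forall v\in C\},\\
EP(f)&=\{u\in C:f(u,v)\ge 0\ \ \forall v\in C\},\qquad F(S)=\{u\in C:Su=u\}.
\end{align*}
We look for a point of
\[
F=\bigcap_{i=1}^M VI(A_i,C)\ \cap\ \bigcap_{j=1}^N F(S_j)\ \cap\ \bigcap_{k=1}^K EP(f_k).
\]
The notation $J,\phi,\Pi_C,T_r,c$ and conditions (A1)--(A4) used below are recalled in Section 2.

In 2008, Iiduka and Takahashi \cite{IT} studied the step $x\mapsto\Pi_CJ^{-1}(Jx-\lambda Ax)$ for an inverse strongly monotone operator $A$ satisfying
\begin{equation}\label{V3}
\|Ay\|\le\|Ay-Au\|\qquad\forall y\in C,\ u\in VI(A,C).
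\end{equation}
In the same year, Takahashi, Takeuchi and Kubota \cite{TTK} obtained strong convergence to fixed points by projecting the initial point onto a decreasing sequence of convex sets. Takahashi and Zembayashi \cite{TZ} treated equilibrium problems in Banach spaces by means of the resolvent $T_r$. Later, Anh and Chung \cite{AC} handled finite families of mappings by computing one candidate for each mapping and keeping the candidate farthest from the current iterate.

Anh and Hieu \cite{AH} combined these devices in two methods. Both start from an arbitrary $x_0\in C_0:=C$, and ties are broken arbitrarily.

\medskip\noindent{\bf Method A}
\begin{equation}\label{A}
\left\{\begin{array}{l}
y_n^i=\Pi_CJ^{-1}(Jx_n-\lambda_nA_ix_n),\quad 1\le i\le M,\\
\bar y_n=\text{a point among the $y_n^i$ farthest from $x_n$},\\
z_n^j=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JS_j^n\bar y_n\big),\quad 1\le j\le N,\\
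\bar z_n=\text{a point among the $z_n^j$ farthest from $x_n$},\\
u_n^k=T^k_{r_n}\bar z_n,\quad 1\le k\le K,\\
\bar u_n=\text{a point among the $u_n^k$ farthest from $x_n$},\\
C_{n+1}=\{v\in C_n:\phi(v,\bar u_n)\le\phi(v,\bar z_n)\le\phi(v,x_n)+\epsilon_n\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{array}\right.
\end{equation}
{\bf Method B} differs only in the definitions of $\bar z_n$ and $C_{n+1}$:
\begin{equation}\label{B}
\left\{\begin{array}{l}
\bar z_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{j=1}^N\alpha_{n,j}JS_j^n\bar y_n\big),\\[2pt]
C_{n+1}=\{v\in C_n:\phi(v,\bar u_n)\le\phi(v,x_n)+\epsilon_n\}.
\end{array}\right.
\end{equation}
Here $\alpha_n,\alpha_{n,j}\in[0,1]$, $\sum_{j=0}^N\alpha_{n,j}=1$, and $T_r^k$ is the resolvent of $f_k$. The data satisfy the following hypotheses.
\begin{itemize}
\item[(H1)] Each $A_i$ is $\alpha$-inverse strongly monotone, and $0<a\le\lambda_n\le b<\alpha c^2/2$.
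\item[(H2)] Each $f_k$ satisfies (A1)--(A4), and $r_n\ge d>0$.
\item[(H3)] Each $S_j$ is uniformly $L$-Lipschitz continuous and quasi $\phi$-asymptotically nonexpansive, with a common sequence $\{\kappa_n\}$.
\item[(H4)] $F\neq\emptyset$, $\|u\|\le\omega$ for all $u\in F$, and $\epsilon_n=(\kappa_n-1)(\omega+\|x_n\|)^2$.
\end{itemize}
Their main result is the following.

\begin{theorem}[{\cite[Theorem 3.1]{AH}}]\label{AHthm}
Let $E$ be uniformly smooth and $2$-uniformly convex. Suppose that {\rm(H1)--(H4)} hold, that each $A_i$ satisfies \eqref{V3}, and that $\limsup_n\alpha_n<1$. Then the iterates $x_n$ of Method A converge in norm to $\Pi_Fx_0$.
\end{theorem}

The proof in \cite{AH} has seven steps, and the analysis of the two methods draws on twelve quoted lemmas. These include the closedness and convexity of the three kinds of solution sets, an inequality for Alber's functional $V$, Rockafellar's theorem that $A$ plus the normal cone of $C$ is maximal monotone, and, for Method B, a uniform convexity inequality in $E^*$. Such tools are still used for related schemes, see \cite{Agha,Uba}. For parallel methods involving only relatively nonexpansive mappings, Aoyama \cite{Ao} deduced convergence from earlier general convergence theorems (see also \cite{AI}). The mappings in (H3) need not belong to that class.

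In this paper we prove Theorem \ref{AHthm} without these tools. The main observation is that $\phi(v,w)-\phi(u,w)$ is an affine function of $Jw$, so it passes \emph{exactly} through the averaging step of either method. An estimate at a solution $u$ can therefore be transferred to any point $v$ (Lemma \ref{key}). Taking $v$ to be the average itself gives $F\subset C_n$. Taking $v=\lim x_n$, which is not yet known to be a solution, gives the convergence of $\bar y_n$ and $S_j^n\bar y_n$ at once. The proof needs neither \eqref{V3} nor uniform smoothness, and it covers all four theorems of \cite[Section 3]{AH}.

The individual ingredients are known. The affine identity is a form of the bias--variance decomposition of Bregman distances, cf.\ \cite{BMDG}. Quadratic lower bounds for $\phi$ go back to Xu \cite{Xu}, and Nakajo \cite{Na} used such a bound to handle the gradient step without \eqref{V3}. The Cauchy argument for $\{x_n\}$ and the Minty-type argument for $f_k$ are the usual ones, as in \cite{AH,BO,TZ}. Testing the cuts at the limit point follows Kimura and Takahashi \cite{KT}. Our contribution is the reduction of the analysis to Lemma \ref{key}.

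Section 2 fixes the notation and proves two elementary lemmas. Section 3 contains the key inequality and the convergence theorems.

\section{Preliminaries}

From now on $E$ is a smooth, $2$-uniformly convex real Banach space. In particular, it is reflexive and strictly convex. We quote only the basic properties of the objects that occur in the statement of Theorem \ref{AHthm}.

The duality mapping $J:E\to E^*$ is determined by $\ip{x}{Jx}=\|x\|^2=\|Jx\|^2$. It is the G\^ateaux derivative of $\frac12\|\cdot\|^2$, and it is bijective and norm-to-weak$^*$ continuous \cite{Ci}. Hence
\begin{equation}\label{cont}
v_n\to v,\ x_n\to x\quad\Longrightarrow\quad\ip{v_n}{Jx_n}\to\ip{v}{Jx},
\end{equation}
where arrows in $E$ always denote convergence in norm. As in \cite{AH}, the $2$-uniform convexity constant $1/c$, with $0<c\le1$, is defined through the inequality
\begin{equation}\label{c}
\|x-y\|\le\frac2{c^2}\|Jx-Jy\|\qquad\forall x,y\in E.
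\end{equation}
The functional $\phi(v,x)=\|v\|^2-2\ip{v}{Jx}+\|x\|^2$ is jointly continuous by \eqref{cont}. It satisfies $\phi(x,x)=0$ and $(\|v\|-\|x\|)^2\le\phi(v,x)\le(\|v\|+\|x\|)^2$. Expanding both sides verifies the three-point identity
\begin{equation}\label{three}
\phi(v,x)=\phi(v,y)+\phi(y,x)+2\ip{v-y}{Jy-Jx}.
\end{equation}

We write $\Pi_Dx$ for the unique minimizer of $\phi(\cdot,x)$ on a set $D$. It exists whenever $D$ is nonempty, closed and convex \cite{Al}, and then the first-order condition at $y=\Pi_Dx$ reads
\begin{equation}\label{proj}
\ip{v-y}{Jy-Jx}\ge0\qquad\forall v\in D.
\end{equation}

The conditions on a bifunction $f$ are that, for all $x,y,z\in C$,
\begin{itemize}
\item[(A1)] $f(x,x)=0$;
\item[(A2)] $f(x,y)+f(y,x)\le0$;
\item[(A3)] $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous.
\end{itemize}
Under these conditions, for every $x\in E$ and $r>0$ there is a point $y=T_rx\in C$ such that
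\begin{equation}\label{res}
f(y,v)+\frac1r\ip{v-y}{Jy-Jx}\ge0\qquad\forall v\in C,
\end{equation}
see \cite{BO,TZ}. This fact serves only to ensure that the iterates $u_n^k$ exist.

\begin{definition}
An operator $A:C\to E^*$ is \emph{$\alpha$-inverse strongly monotone}, where $\alpha>0$, if $\ip{x-y}{Ax-Ay}\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$. It is then $\frac1\alpha$-Lipschitz continuous. A mapping $S:C\to C$ is
\begin{itemize}
\item[i)] \emph{quasi $\phi$-asymptotically nonexpansive} with sequence $\{\kappa_n\}$, where $1\le\kappa_n\to1$, if $F(S)\ne\emptyset$ and $\phi(u,S^nx)\le\kappa_n\phi(u,x)$ for all $u\in F(S)$, $x\in C$, $n\ge0$;
\item[ii)] \emph{quasi $\phi$-nonexpansive} if this holds with $\kappa_n\equiv1$;
\item[iii)] \emph{uniformly $L$-Lipschitz continuous} if every $S^n$, $n\ge1$, is $L$-Lipschitz continuous;
\item[iv)] \emph{closed} if $x_n\to x$ and $Sx_n\to y$ imply $Sx=y$.
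\end{itemize}
\end{definition}

Both lemmas of this section follow from \eqref{three}. Put $\mu=c^2/4$.

\begin{lemma}\label{quad}
For all $v,x\in E$ we have $\phi(v,x)\ge\mu\|v-x\|^2$.
\end{lemma}

\begin{proof}
Define $y$ by $Jy=Jx+\mu J(v-x)$. Then $\|y-x\|\le\frac12\|v-x\|$ by \eqref{c}, and \eqref{three} gives
\[
\phi(v,x)\ge2\mu\ip{v-y}{J(v-x)}\ge2\mu\big(\|v-x\|^2-\|y-x\|\,\|v-x\|\big)\ge\mu\|v-x\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{steps}
{\rm i)} The inequality $\phi(u,y)+\phi(y,x)\le\phi(u,x)$ holds if $y=\Pi_Dx$ and $u\in D$, with $D$ closed and convex. It also holds if $y=T_rx$ and $u\in EP(f)$.

{\rm ii)} Let $A$ be $\alpha$-inverse strongly monotone, $u\in VI(A,C)$, $x\in C$ and $\lambda>0$. Then the point $y=\Pi_CJ^{-1}(Jx-\lambda Ax)$ satisfies
\[
\phi(u,y)\le\phi(u,x)-\Big(\mu-\frac{\lambda}{2\alpha}\Big)\|x-y\|^2.
\]
\end{lemma}

\begin{proof}
i) By \eqref{three} it suffices to check that $\ip{u-y}{Jy-Jx}\ge0$. In the first case this is \eqref{proj}. In the second it follows from \eqref{res}, because $f(y,u)\le-f(u,y)\le0$.

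ii) Let $h=Ax-Au$. Using in turn \eqref{proj}, $\ip{y-u}{Au}\ge0$ and $\ip{x-u}{h}\ge\alpha\|h\|^2$, we get
\[
\frac1\lambda\ip{u-y}{Jy-Jx}\ge\ip{y-u}{Ax}\ge\ip{y-u}{h}\ge\alpha\|h\|^2-\|x-y\|\,\|h\|\ge-\frac{\|x-y\|^2}{4\alpha}.
\]
Insert this in \eqref{three} with $v=u$, and apply Lemma \ref{quad} to $\phi(y,x)$.
\end{proof}

\section{Convergence analysis}

Recall that $E$ is smooth and $2$-uniformly convex. Put $\delta=\mu-b/(2\alpha)$. The condition $b<\alpha c^2/2$ in (H1) says exactly that $\delta>0$.

\begin{lemma}\label{key}
Assume {\rm(H1)--(H4)}. Let $x_n\in C$, let $\bar y_n$ be as in \eqref{A}, and let
\[
Jz=\beta_0Jx_n+\sum_{j=1}^N\beta_jJS_j^n\bar y_n,\qquad\beta_j\ge0,\quad\sum_{j=0}^N\beta_j=1.
\]
Then, for every $u\in F$ and every $v\in E$,
\begin{equation}\label{main}
0\le\sum_{j=1}^N\beta_j\Big[\phi(v,S_j^n\bar y_n)+\delta\|x_n-\bar y_n\|^2\Big]\le\phi(v,z)-\phi(u,z)+\phi(u,x_n)+\epsilon_n.
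\end{equation}
\end{lemma}

\begin{proof}
Write $w_0=x_n$ and $w_j=S_j^n\bar y_n$ for $j\ge1$. Since $\phi(v,w)-\phi(u,w)=\|v\|^2-\|u\|^2-2\ip{v-u}{Jw}$ is affine in $Jw$,
\begin{equation}\label{affine}
\sum_{j=0}^N\beta_j\phi(v,w_j)=\phi(v,z)-\phi(u,z)+\sum_{j=0}^N\beta_j\phi(u,w_j).
\end{equation}
By (H4), $(\kappa_n-1)\phi(u,x_n)\le\epsilon_n$. So for $j\ge1$, (H3) and Lemma \ref{steps} ii) give
\[
\phi(u,w_j)\le\kappa_n\phi(u,\bar y_n)\le\phi(u,x_n)+\epsilon_n-\delta\|x_n-\bar y_n\|^2.
\]
Substituting this in \eqref{affine}, and using $\phi(v,w_0)\ge0$ and $\epsilon_n\ge0$, we obtain \eqref{main}.
\end{proof}

The next theorem contains Theorem \ref{AHthm}.

\begin{theorem}\label{thmA}
Assume {\rm(H1)--(H4)} and $\limsup_n\alpha_n<1$. Then Method A is well defined, $\Pi_Fx_0$ exists, and $x_n\to\Pi_Fx_0$.
\end{theorem}

\begin{proof}
Throughout the proof, $u$ is an arbitrary point of $F$.

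\smallskip\noindent{\bf Step 1.} \emph{Each $C_n$ is closed and convex and contains $F$.}
This is true for $C_0$. If it is true for $C_n$, then $x_n=\Pi_{C_n}x_0$ is defined. The inequalities defining $C_{n+1}$ are affine and continuous in $v$, since $\|v\|^2$ cancels. Lemma \ref{steps} i) and \eqref{main} with $v=z=\bar z_n$ show that $u$ satisfies them:
\begin{equation}\label{cut}
\phi(u,\bar u_n)+\phi(\bar u_n,\bar z_n)\le\phi(u,\bar z_n)\le\phi(u,x_n)+\epsilon_n.
\end{equation}

\smallskip\noindent{\bf Step 2.} \emph{The sequence $\{x_n\}$ converges to a point $p\in\bigcap_nC_n$.}
By Lemmas \ref{quad} and \ref{steps} i),
\begin{equation}\label{pyth}
\mu\|v-x_n\|^2\le\phi(v,x_0)-\phi(x_n,x_0)\qquad\forall v\in C_n.
\end{equation}
The choice $v=u$ shows that $\{\phi(x_n,x_0)\}$ is bounded. The choice $v=x_m$, $m\ge n$, shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence. Its limit $p$ lies in each of the nested closed sets $C_n$. As $\{x_n\}$ is bounded, we also have $\epsilon_n\to0$.

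\smallskip\noindent{\bf Step 3.} \emph{The points $\bar z_n$, $u_n^k$, $\bar y_n$, $y_n^i$ and $S_j^n\bar y_n$ all tend to $p$.}
Since $p\in C_{n+1}$,
\[
\phi(p,\bar u_n)\le\phi(p,\bar z_n)\le\phi(p,x_n)+\epsilon_n\to0.
\]
Thus $\bar u_n,\bar z_n\to p$ by Lemma \ref{quad}. These are the candidates farthest from $x_n$, so $u_n^k,z_n^j\to p$ for all $k,j$. Now \eqref{main} with $z=z_n^j$ and $v=p$, together with the continuity of $\phi$, gives
\[
(1-\alpha_n)\Big[\phi(p,S_j^n\bar y_n)+\delta\|x_n-\bar y_n\|^2\Big]\le\phi(p,z_n^j)-\phi(u,z_n^j)+\phi(u,x_n)+\epsilon_n\to0.
\]
As $\limsup_n\alpha_n<1$, we get $S_j^n\bar y_n\to p$ and $\bar y_n\to p$. By the choice of $\bar y_n$, also $y_n^i\to p$ for all $i$.

\smallskip\noindent{\bf Step 4.} \emph{The limit $p$ is $\Pi_Fx_0$.}
From $\|S_j^np-S_j^n\bar y_n\|\le L\|p-\bar y_n\|$ we get $S_j^np\to p$. Since $S_j$ is continuous, $S_jp=\lim_nS_j^{n+1}p=p$.

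Let $v\in C$. By \eqref{proj}, and by \eqref{res} with (A2), respectively,
\[
\ip{v-y_n^i}{A_ix_n}\ge\frac{\ip{v-y_n^i}{Jx_n-Jy_n^i}}{\lambda_n},\qquad
f_k(v,u_n^k)\le\frac{\ip{v-u_n^k}{Ju_n^k-J\bar z_n}}{r_n}.
\]
Both fractions tend to $0$ by \eqref{cont}, because $\lambda_n\ge a$ and $r_n\ge d$. As $A_i$ is continuous, the first inequality yields $p\in VI(A_i,C)$. By (A4), the second yields $f_k(\cdot,p)\le0$ on $C$. For $v_t=tv+(1-t)p$ with $0<t<1$, conditions (A1) and (A4) then give
\[
0=f_k(v_t,v_t)\le tf_k(v_t,v)+(1-t)f_k(v_t,p)\le tf_k(v_t,v).
\]
Dividing by $t$ and using (A3), we obtain $f_k(p,v)\ge0$. Thus $p\in F$.

Finally, \eqref{pyth} with $v=u$ gives $\phi(p,x_0)+\mu\|u-p\|^2\le\phi(u,x_0)$ in the limit. So $p$ is the unique minimizer of $\phi(\cdot,x_0)$ on $F$.
\end{proof}

\begin{remark}
The closedness and convexity of $F$ were not used, and they follow from the theorem. Indeed, start the method at a point $x_0$ of the closed convex hull of $F$. By Step 1, $x_0\in C_n$ for all $n$. Hence $x_n=x_0$ for all $n$, and $x_0=p\in F$.
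\end{remark}

\begin{remark}
The constant $c$ enters only through Lemma \ref{quad}. If that lemma holds with some other $\mu>0$, the proof works for $b<2\alpha\mu$. In a Hilbert space $\mu=1$ is admissible, which gives the classical range $b<2\alpha$.
\end{remark}

For Method B, \cite[Theorem 3.2]{AH} assumes $\liminf_n\alpha_{n,0}\alpha_{n,j}>0$. The following weaker condition suffices.

\begin{theorem}\label{thmB}
Assume {\rm(H1)--(H4)} and $\liminf_n\alpha_{n,j}>0$ for $1\le j\le N$. Then Method B is well defined and $x_n\to\Pi_Fx_0$.
\end{theorem}

\begin{proof}
Only Step 3 changes. As before, $p\in C_{n+1}$ gives $\bar u_n\to p$, and hence $u_n^k\to p$ for all $k$. By \eqref{cut},
\[
\phi(\bar u_n,\bar z_n)\le\phi(u,x_n)-\phi(u,\bar u_n)+\epsilon_n\to0,
\]
so $\bar z_n\to p$. With $z=\bar z_n$, $\beta_j=\alpha_{n,j}$ and $v=p$, the right-hand side of \eqref{main} therefore tends to $0$. Hence $S_j^n\bar y_n\to p$ for all $j$ and $\bar y_n\to p$, and so $y_n^i\to p$ for all $i$.
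\end{proof}

The same argument gives \cite[Theorems 3.3 and 3.4]{AH}, where $F$ may be unbounded.

\begin{theorem}
Replace {\rm(H3)} and {\rm(H4)} by the assumption that $F\ne\emptyset$ and that each $S_j$ is closed and quasi $\phi$-nonexpansive. Run the methods with $S_j$ in place of $S_j^n$ and with $\epsilon_n=0$. Then Theorems \ref{thmA} and \ref{thmB} remain true.
\end{theorem}

\begin{proof}
The proof of Lemma \ref{key} applies with $w_j=S_j\bar y_n$, $\kappa_n=1$ and $\epsilon_n=0$, and needs no bound on $F$. For either method, Steps 1--3 then give $\bar y_n\to p$ and $S_j\bar y_n\to p$. Hence $S_jp=p$, because $S_j$ is closed. The rest of Step 4 is unchanged.
\end{proof}

\section{Conclusions}

The convergence of both methods of Anh and Hieu reduces to inequality \eqref{main}, used once at the averaged point and once at the limit of the iterates. All the auxiliary estimates come from the three-point identity. The proof also shows that three of the original assumptions can be dropped: condition \eqref{V3}, the uniformity of the smoothness of $E$, and the lower bound on $\alpha_{n,0}$ in Method B.

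\end{document}
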